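\documentclass[twoside,twocolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\e}{\mathrm{e}}

\begin{document}
\title{Perfect Chunk Selection Without Coding in Balanced Peer-to-Peer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies what uncoded forwarding can achieve in balanced
peer-to-peer (P2P) networks. These are networks of arbitrary topology
in which no peer that lacks part of the file uploads faster than it
downloads. The main theorem concerns one transmission phase with
rational rates and negligible link delays. Whatever chunks the peers
hold at the start, forwarding brings all peers simultaneously to their
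own cut-set bounds, which no code can exceed. The theorem contains both
Edmonds' disjoint branchings theorem and the tree packing theorem of
Bang-Jensen, Frank and Jackson. It implies that in a static balanced
network whose peers start empty, every peer can download the whole file
at its own max-flow rate with no coding, not even at the server. Coding
then cannot lower the weighted average download time (WADT) for any
weights. With one server, integer rates and store-and-forward links, a
local rule on a centrally computed network of sub-peers attains the same
download times up to an additive term independent of the file size. If
peers start with parts of the file, coding can lower the WADT, and the
worst-case factor lies between $6/5$ and $\e$.
\end{abstract}

\section{Introduction}

P2P systems such as BitTorrent \cite{Cohen} cut a file into chunks and
let the peers pass the chunks to one another. Such a system has to
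decide how fast each link runs and which chunk each link carries. The
second decision, chunk selection, is delicate when peers have different
speeds. A slow peer holds few chunks, and the ones it fetches must be
new to itself and to the faster peers that depend on it. Network coding
\cite{ACLY} \cite{Avalanche} avoids the decision by sending combinations
of chunks, at the price of encoding and decoding.

Xie, van der Schaar and Wesel \cite{XSW08} study the weighted average
download time (WADT) of static networks with heterogeneous peers. They
divide peers into sub-peers arranged in levels, with no sub-peer
uploading more than it downloads. They rely on network coding as a
perfect chunk selection algorithm, and suggest that simpler algorithms
might be designed locally. Their later paper \cite{XSW10} builds on
\cite{Wu09} and shows that coding lets every peer of a static network
download at its own max-flow rate. This raises a basic question about the
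framework of \cite{XSW08}: is the coding needed?

For fully connected overlays, routing is known to match coding under
several criteria \cite{Chiu06} \cite{Karagoz13}, although coding can
help when the network changes \cite{Chang10}. For general topologies the
closest results are two classical theorems. Edmonds \cite{Edmonds}
allows any initial placement of the chunks, but requires that
\emph{every} node have enough connectivity to collect all of them.
Massouli\'e et al.\ \cite{Massoulie07} approach the resulting common
broadcast rate with a decentralized algorithm. Bang-Jensen, Frank and
Jackson \cite{BFJ} allow slower nodes, provided that they have at least
as many incoming as outgoing arcs, but all data must start at one root.
They pack $k$ arc-disjoint trees so that a node with max-flow $\lambda$
lies in $\min(k,\lambda)$ of them. With a rateless code at the server,
these trees give every peer its max-flow rate. Without a code, the peers
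are left with different overlapping parts of the file, and their theorem
no longer applies. Bounds on the coding gain for a single source and a
common rate appear in \cite{LiLiLau} \cite{Yin14}.

This paper proves a theorem that allows both arbitrary placements and
peers of different speeds. Call a network balanced if no peer that lacks
part of the file uploads faster than it downloads. In one phase of a
balanced network, with link delays neglected, forwarding attains the
cut-set bounds of all peers at once, from any initial placement
(Theorem~\ref{thm:main}). The theorems of \cite{Edmonds} and \cite{BFJ}
are special cases. The proof divides peers into sub-peers, as
\cite{XSW08} proposes, and gives each sub-peer a copy of its peer's
chunks.

Because the placement is arbitrary, the theorem can be applied again
after each phase. This answers the question above. In a static balanced
network whose peers start empty, coding does not shorten the download of
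any peer (Theorem~\ref{thm:static}). For one server and integer rates, a
local rule achieves this on store-and-forward links, up to an additive
delay that does not depend on the file size (Theorem~\ref{thm:local}).
For arbitrary placements, coding lowers the WADT of a static balanced
network by a factor of at most $\e$ (Theorem~\ref{thm:gain}). To our
knowledge these results are new.

Section~\ref{sec:setup} describes the model.
Section~\ref{sec:structure} studies balanced networks and proves the
main theorem. Section~\ref{sec:WADT} applies it to download times.
Section~\ref{sec:examples} shows on small networks why the assumptions
are needed. Section~\ref{sec:conclusions} concludes.

\section{Setup and Problem Definition}
\label{sec:setup}

A file consists of $m$ independent, uniformly distributed chunks of unit
size. Each node $v$ in a finite set $V$ starts with a set $H_v$ of
chunks, called its \emph{cache}. A node that holds the whole file, such
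as the server, is a \emph{seed}. The other nodes are peers. The link
from $i$ to $j\neq i$ has a rational rate $r_{i\rightarrow j}\geq 0$.
The topology is arbitrary and may contain cycles.

A transfer is a finite sequence of \emph{phases} of rational length. The
network is \emph{static} if all phases use the same rates. In a phase of
length $\tau$, link $i\rightarrow j$ carries at most
$\tau r_{i\rightarrow j}$ units of data. Chunks may be cut into smaller
chunks of equal size. Hence, when we study one phase, we may take these
budgets to be integers and replace each link by that many parallel
\emph{arcs}. The result is a directed multigraph without loops.

\begin{definition}
\textbf{forwarding schedule}: A forwarding schedule is a sequence of
transmissions, each sending one chunk over one arc. No arc is used twice,
and a node sends only chunks that are in its cache or that it has
received earlier in the sequence.
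\end{definition}

As in \cite{XSW08} \cite{XSW10} \cite{Wu09}, link delays are neglected,
so all transmissions of a phase run side by side as streams.
Section~\ref{sec:practical} removes this assumption. A transfer is
\emph{uncoded} if each phase is a forwarding schedule. In a \emph{coded}
transfer, nodes may send any functions of what they know. The download
time $t_v$ is the end of the first phase after which $v$ knows the file.
The WADT is $\sum_v w_vt_v$, where $w_v\geq0$ is the weight of peer $v$.

For $X\subseteq V$, let $\rho(X)$ and $\delta(X)$ be the numbers of arcs
entering and leaving $X$, and let $H(X)=\bigcup_{v\in X}H_v$. For
disjoint $X$ and $Y$, let $d(X,Y)$ count the arcs between them in either
direction. Define
\begin{equation}
f(X)=\rho(X)+|H(X)|,\qquad \mu(v)=\min_{X\ni v}f(X).
\end{equation}

The number $\mu(v)$ is the \emph{cut-set bound} of $v$. If $v\in X$, then
all that $v$ learns about the file comes from $H(X)$ and from the data
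entering $X$. Thus no code gives $v$ more than $\mu(v)$ units of
information about the file. The same bound holds over several phases,
with their budgets added.

Finally, $\lambda_v$ denotes the max-flow rate from the set of seeds to
peer $v$. It is the smallest total rate entering a set that contains $v$
and no seed.

\section{Structure of Overlay Networks}
\label{sec:structure}

\subsection{The balanced P2P network}

\begin{definition}
\textbf{balanced P2P network}: A P2P network is balanced if
$\sum_j r_{v\rightarrow j}\leq\sum_i r_{i\rightarrow v}$ for every node
$v$ that is not a seed.
\end{definition}

The networks of \cite{XSW08} are balanced. So is any network in which
neighbors trade at equal rates, and any network of symmetric full-duplex
links. The proofs use a slightly more general condition.

\begin{definition}
\textbf{admissible demands}: Let $\T\subseteq V$ be a set of
\emph{terminals} with integer demands $q(v)\geq0$. For a set $X$ that
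meets $\T$, let $q(X)=\max_{v\in X\cap\T}q(v)$. The demands are admissible
if
\begin{itemize}
\item[(A1)] $f(X)\geq q(X)$ for every $X$ that meets $\T$, and
\item[(A2)] every node $v$ with $\delta(v)>\rho(v)$ is a terminal of
largest demand.
\end{itemize}
\end{definition}

Condition (A1) says that $q(v)\leq\mu(v)$ for every terminal. In a
balanced network, $\T=V$ and $q=\mu$ are admissible, because
$\mu\leq m$ everywhere and $\mu=m$ at the seeds.

\subsection{Network of sub-peers}

\begin{definition}
\textbf{detaching a sub-peer}: To detach two arcs $u\rightarrow z$ and
$z\rightarrow v$ from a node $z$ is to replace them by
$u\rightarrow z'$ and $z'\rightarrow v$, where the \emph{sub-peer} $z'$
is a new nonterminal node with cache $H_{z'}=H_z$.
\end{definition}

A sub-peer can pass on the chunk it receives or substitute one from the
cache. Without caches, detaching is the splitting-off operation studied
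by Frank \cite{Frank89} and Jackson \cite{Jackson88}. The next two lemmas
extend the uncrossing argument of that theory (see also \cite{BFJ}) to
networks with caches.

Fix admissible demands and a node $z\notin\T$. Let
\begin{equation}
h(X)=|H(X)\cup H_z|,\qquad g(X)=\rho(X)+h(X).
\end{equation}
The function $h$ is monotone and submodular, and
$g(X)\geq f(X)\geq q(X)$ whenever $X$ meets $\T$. Call such a set
\emph{tight} if $g(X)=q(X)$.

\begin{lemma}\label{lem:uncross}
If $X$ and $Y$ are tight, then at least one of the following holds.
\begin{itemize}
\item[(a)] $X\cap Y$ and $X\cup Y$ are tight, and
$d(X\setminus Y,Y\setminus X)=0$.
\item[(b)] $X\setminus Y$ and $Y\setminus X$ are tight, and
$d(X\cap Y,V\setminus(X\cup Y))=0$.
\end{itemize}
\end{lemma}

\emph{Proof}: Write $I=X\cap Y$ and $U=X\cup Y$. Counting arcs gives
\begin{align}
\rho(X)+\rho(Y)&=\rho(I)+\rho(U)+d(X\setminus Y,Y\setminus X),
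\label{eq:sub}\\
\rho(X)+\rho(Y)&=\rho(X\setminus Y)+\rho(Y\setminus X)\nonumber\\
&\quad+d(I,V\setminus U)+\rho(I)-\delta(I).\label{eq:posi}
\end{align}

Suppose that $I$ contains a terminal of demand $q(X)$ or $q(Y)$. Then
$q(I)+q(U)\geq q(X)+q(Y)$. By (\ref{eq:sub}) and the submodularity of $h$,
\[
q(X)+q(Y)\geq g(I)+g(U)+d(X\setminus Y,Y\setminus X).
\]
Since $g(I)\geq q(I)$ and $g(U)\geq q(U)$, statement (a) follows.

Otherwise $X\setminus Y$ and $Y\setminus X$ both meet $\T$, with
$q(X\setminus Y)=q(X)$ and $q(Y\setminus X)=q(Y)$. Moreover, $I$ contains
no terminal of largest demand. By (A2),
\[
\rho(I)-\delta(I)=\sum_{v\in I}\bigl(\rho(v)-\delta(v)\bigr)\geq0 .
\]
By (\ref{eq:posi}) and the monotonicity of $h$,
\[
q(X)+q(Y)\geq g(X\setminus Y)+g(Y\setminus X)+d(I,V\setminus U),
\]
and (b) follows. Q.E.D.

\begin{lemma}\label{lem:detach}
Let the demands be admissible and let $z\notin\T$. For every arc
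$z\rightarrow v$ there is an arc $u\rightarrow z$ such that the demands
remain admissible after the two arcs are detached.
\end{lemma}

\emph{Proof}: By (A2), $\rho(z)\geq\delta(z)\geq1$. Detaching always
preserves (A2), so only (A1) is at issue.

Detach $u\rightarrow z$ and $z\rightarrow v$, and let $f'$ be the new cut
function. Take a set $X'$ that meets $\T$ and put $X=X'\setminus\{z'\}$.
If $X'$ contains both or neither of $z$ and $z'$, then $f'(X')=f(X)$.
Otherwise, with brackets denoting indicators,
\[
f'(X')=\begin{cases}
g(X)-[v\in X]+[u\notin X]&\text{if }z'\in X',\\
g(X)+[v\in X]-[u\notin X]&\text{if }z\in X'.
\end{cases}
\]
Let $\mathcal P$ be the family of tight sets containing $v$ but not $z$.
Let $\mathcal Q$ be the family of tight sets containing $z$ but not $v$.
All quantities are integers, so (A1) can fail only if $u$ lies inside a
member of $\mathcal P$ or outside a member of $\mathcal Q$. Suppose that
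this is so for every arc $u\rightarrow z$.

For two members of $\mathcal P$, the arc $z\rightarrow v$ rules out case
(b) of Lemma~\ref{lem:uncross}. The same is true for two members of
$\mathcal Q$. Hence both families are closed under union and
intersection. When they are nonempty, let $P$ be the largest member of
$\mathcal P$ and let $Q$ be the smallest member of $\mathcal Q$.

If $\mathcal Q$ is empty, then $P$ exists and every arc entering $z$
starts in $P$. Since $v\in P$, we get $\rho(P\cup\{z\})<\rho(P)$. Adding
$z$ changes neither $h$ nor $q$. Thus $g(P\cup\{z\})<q(P\cup\{z\})$, a
contradiction.

Now let $\mathcal Q$ be nonempty. If $P$ exists, the arc
$z\rightarrow v$ rules out case (a) for $P$ and $Q$. Then
$Q\setminus P\in\mathcal Q$, and so $P\cap Q=\emptyset$. Therefore,
whether or not $P$ exists, every arc entering $z$ starts outside $Q$.
Since $v\notin Q$,
\[
\rho(Q\setminus\{z\})\leq\rho(Q)-\rho(z)+\delta(z)-1<\rho(Q).
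\]
Removing $z$ changes neither $h$ nor $q$, which is again a contradiction.
Q.E.D.

\subsection{Perfect chunk selection}

\begin{theorem}\label{thm:main}
Take any directed multigraph, any caches and any admissible demands with
$\T=V$. There is a forwarding schedule after which every node $v$ holds
at least $q(v)$ chunks. In particular, in one phase of a balanced P2P
network, a single forwarding schedule leaves every node $v$ with exactly
$\mu(v)$ chunks. The schedule can be found in time polynomial in the
numbers of nodes, arcs and chunks.
\end{theorem}

The plan of removing a node of smallest demand and then serving it from
the other nodes comes from \cite{BFJ}. The caches require
Lemma~\ref{lem:detach} and the matching in Step~2 below.

\emph{Proof of Theorem \ref{thm:main}}: We prove that all admissible
demands can be met for any $\T$, provided that each nonterminal has
exactly one incoming and one outgoing arc. The proof is by induction on
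$|\T|$, and the case $\T=\emptyset$ is trivial.

Choose a terminal $z$ of smallest demand with $\rho(z)\geq\delta(z)$. If
the demands are not all equal, any terminal of smallest demand will do,
by (A2). If they are all equal, a suitable $z$ exists because
$\sum_{v\in\T}(\rho(v)-\delta(v))=0$.

\emph{Step 1: serve the other terminals.} The demands on
$\T\setminus\{z\}$ are admissible. Apply Lemma~\ref{lem:detach} until $z$
has no outgoing arc. Then repeatedly delete any nonterminal without an
outgoing arc, together with its incoming arcs, starting with $z$. These
deletions do not change $f$ on sets of remaining nodes. They do not
change the in-degree of a remaining node or raise its out-degree. So the
demands stay admissible, and every remaining nonterminal has one incoming
and one outgoing arc.

By induction, some schedule meets the demands on $\T\setminus\{z\}$. The
node $z$ can do whatever its sub-peers do. Hence we obtain a schedule
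$\sigma$ that meets these demands in the network as it was before Step~1.
We work in that network from now on.

\emph{Step 2: count the supplies of $z$.} Follow an arc entering $z$
backward through nonterminals until a terminal is reached. No nonterminal
is met twice, since it has only one outgoing arc. Call the resulting path
a \emph{feed}. Different feeds share no arc and no interior node. A feed
is \emph{closed} if it starts at $z$, and \emph{open} otherwise. Let $p$
be the number of open feeds and let $\mathcal F$ be the set of closed
feeds.

Form a bipartite graph by joining each closed feed to the chunks outside
$H_z$ that are cached at its interior nodes. For each chunk
$c\notin H_z$ that reaches $z$ in $\sigma$, let $F(c)$ be the feed on
which it first arrives. These feeds are distinct. If $F(c)$ is closed,
then $c$ is cached at one of its interior nodes, because $z$ did not hold
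$c$ earlier. So the pairs $(F(c),c)$ with $F(c)$ closed form a matching.
Enlarge it to a maximum matching by augmenting paths, and let $C$ be the
set of matched chunks. Augmentation keeps matched chunks matched, so
$F(c)$ is open whenever $c\notin C$.

By K\"onig's theorem, some $J\subseteq\mathcal F$ satisfies
$|C|=|\mathcal F\setminus J|+|\Gamma(J)|$, where $\Gamma(J)$ is the set
of chunks adjacent to $J$. Let $X$ consist of $z$ and the interior nodes
of the feeds in $J$. Then $\rho(X)=p+|\mathcal F\setminus J|$ and
$|H(X)|=|H_z|+|\Gamma(J)|$. By (A1),
\begin{equation}\label{eq:supply}
q(z)\leq f(X)=|H_z|+|C|+p .
\end{equation}

\emph{Step 3: serve $z$.} Call the open feeds $F(c)$ with $c\notin C$
\emph{busy}. Build a new schedule as follows. First bring each chunk of
$C$ to $z$ along its matched feed, from an interior node that caches it.
Then run $\sigma$, leaving out all transmissions on feeds that are not
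busy.

This schedule is valid. Every first arrival at $z$ in $\sigma$ is either
kept or moved to the beginning. The only other nodes that lose a
transmission are interior nodes of feeds that are not busy, and their own
transmissions in $\sigma$ are left out too. In particular, all other
terminals receive what they received before.

Now $z$ holds $H_z$, $C$ and one further chunk for each busy feed.
Suppose that it holds fewer than $q(z)$ chunks. By (\ref{eq:supply}),
some open feed is unused. It starts at a terminal $u\neq z$ that holds at
least $q(u)\geq q(z)$ chunks, so $u$ holds a chunk that $z$ lacks. Append
the transmissions that carry this chunk along the feed, and declare the
feed busy. Repeating this meets the demand of $z$ and completes the
induction.

For the running time, note that the number of arcs never grows and that
each sub-peer is the head of its own arc. Condition (A1) can be tested by
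maximum flows. Add a source with a unit arc to a new node for each chunk,
and join that node by arcs of infinite capacity to the nodes that cache
the chunk. The max-flow to $v$ is then $\mu(v)$. Thus the arc in
Lemma~\ref{lem:detach} can be found by trial, and all steps take
polynomial time. Q.E.D.

Taking $q\equiv m$ makes (A2) vacuous. Theorem~\ref{thm:main} then says
that all nodes can collect all chunks if every nonempty set is entered by
at least as many arcs as there are chunks missing from it. This is the
strong form of Edmonds' theorem \cite{Edmonds}. Taking one seed and empty
caches elsewhere, with $q=\mu$, gives the theorem of \cite{BFJ}. There is
also a version for networks that are not balanced.

\begin{corollary}\label{cor:excess}
In one phase of any network, let $\Delta$ be the sum of
$\max(0,\delta(v)-\rho(v))$ over the nodes with $\mu(v)<m$. Some
forwarding schedule leaves every node $v$ with at least $\mu(v)-\Delta$
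chunks.
\end{corollary}

\emph{Proof}: Add a new seed, with $\max(0,\delta(v)-\rho(v))$ arcs to
each node $v$ in the sum. Give it demand $m$, and give each old node its
old cut-set bound as demand. These demands are admissible. Apply
Theorem~\ref{thm:main}, and cancel all transmissions of the at most
$\Delta$ chunks that use a new arc. Q.E.D.

\section{Optimizing and Bounding Download Times Without Coding}
\label{sec:WADT}

In this section, amounts of data are measured in units of the original
chunks, even when chunks have been cut.

\subsection{Building Optimal Uncoded P2P Networks}

\begin{corollary}\label{cor:progress}
In a phase of length $\tau$ in a balanced network with arbitrary caches,
some forwarding schedule leaves every peer $v$ with at least
$\min(m,|H_v|+\tau\lambda_v)$ units of the file.
\end{corollary}

\emph{Proof}: Let $v\in X$. If $X$ contains a seed, then $f(X)\geq m$.
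Otherwise $f(X)\geq|H_v|+\tau\lambda_v$. Apply Theorem~\ref{thm:main}.
Q.E.D.

The schedule depends only on the current rates and caches. It therefore
also serves a dynamic system, viewed as a sequence of static ones as in
\cite{XSW08}. Peers may join or leave and rates may change between
phases, without notice. As long as each phase is balanced, every peer
gains new data at its current max-flow rate or better until it finishes.
In a static network with empty peers, this is optimal.

\begin{theorem}\label{thm:static}
Consider a static balanced P2P network with $N$ peers, each of which
starts empty and has $\lambda_v>0$. There is an uncoded transfer with at
most $N$ phases in which
\begin{equation}
t_v=m/\lambda_v\quad\text{for every peer }v .
\end{equation}
No coded transfer finishes any peer earlier. Hence this one transfer
minimizes the WADT of the network for all weights.
\end{theorem}

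\emph{Proof}: Let the phases end at the distinct values of
$m/\lambda_v$, and apply Corollary~\ref{cor:progress} in each phase. When
peers become seeds, the network stays balanced and no max-flow decreases.
So at the end $t$ of each phase, peer $v$ holds at least
$\min(m,t\lambda_v)$ units. For the converse, take a minimum cut
$X\ni v$ that contains no initial seed. Since $H(X)=\emptyset$, the
cut-set bound of $v$ at time $t$ is at most $t\lambda_v$. Q.E.D.

Suppose now that the static rates may be chosen from a convex set $\R$ of
balanced rate matrices. The set may express upload and download
bandwidths, a restricted overlay graph, or shared physical links. Each
$\lambda_v(r)$ is a minimum of linear functions of $r$, so
\begin{align}
\textrm{Minimize}&\quad\sum_v w_v\,m/\lambda_v(r)\label{eq:convex}\\
\textrm{Subject to}&\quad r\in\R\nonumber
\end{align}
is a convex program. This is the objective that \cite{XSW10} achieves
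with network coding. By Theorem~\ref{thm:static}, it is achieved without
coding at every rational $r\in\R$ that reaches all peers.

\subsection{Upper Bound on the Gain from Coding}

The next theorem allows arbitrary caches and lets the transfer choose new
rates in each phase. It also covers some systems that impose no balance.
Call a set of rate matrices \emph{reversible} if it is closed under
reversing all links. Examples are undirected networks, in which the two
directions of a link share its capacity, and undirected overlays in which
each node has equal upload and download bandwidths.

\begin{theorem}\label{thm:gain}
Let each phase use any rational rate matrix from a fixed convex set $\R$,
and let the initial caches be arbitrary. Assume that all matrices in $\R$
are balanced for the initial seeds and put $\beta=1$, or assume that $\R$
is reversible and put $\beta=2$. Consider any coded transfer in which all
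peers finish.
\begin{itemize}
\item[(a)] If one of its phases ends at time $t$, then one uncoded phase
of length $\beta t$ leaves every peer with at least as much information
as it has at time $t$ in the coded transfer.
\item[(b)] For any weights, some uncoded transfer has at most $\beta\e$
times its WADT.
\end{itemize}
\end{theorem}

\emph{Proof}: (a) Let $\bar r\in\R$ be the average of the rates used
during $[0,t]$. The coded transfer obeys the cut-set bounds for the
budgets $t\bar r$. If $\beta=1$, use $\bar r$ for time $t$. If $\beta=2$,
use the average of $\bar r$ and its reversal for time $2t$. In both cases
the network is balanced and its budgets are at least $t\bar r$. Apply
Theorem~\ref{thm:main}.

(b) Let $t_v$ be the coded download times. Larger caches do not lower
cut-set bounds. So by the proof of (a), from any later state, a phase of
length $\beta t_u$ can finish all peers $v$ with $t_v\leq t_u$. We combine
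such phases using geometric lengths with a random offset, a standard
device (see, e.g., \cite{GK98}).

Draw $\theta$ uniformly from $[0,1)$. For each integer $k$, let $L_k$ be
the largest $t_u$ not exceeding $\e^{k+\theta}$, if there is one. Run one
phase of length $\beta L_k$ for each distinct value of $L_k$, in
increasing order. Fix $v$ and let $k$ be the least integer with
$\e^{k+\theta}\geq t_v$. Then $L_k\geq t_v$, so $v$ finishes by time
\[
\beta\sum_{j\leq k}\e^{j+\theta}=\frac{\beta\e}{\e-1}\,\e^{k+\theta}.
\]
The number $k+\theta-\ln t_v$ is uniform on $[0,1)$, so $\e^{k+\theta}$
has mean $(\e-1)t_v$. The expected download time of $v$ is thus at most
$\beta\e\,t_v$, and some $\theta$ gives the claimed WADT. Q.E.D.

A static balanced network is the case $\R=\{r\}$. With $\beta=2$, part
(a) extends the factor of two of Li, Li and Lau \cite{LiLiLau} from one
source and a common rate to arbitrary caches and individual amounts of
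information. All peers here want the same file. For separate unicast
sessions in undirected networks, see \cite{ZLL26}.

\subsection{A Practical Solution}
\label{sec:practical}

Theorem~\ref{thm:static} selects chunks centrally and ignores link
delays. This subsection needs only one central computation, which does
not depend on the file, and it accounts for delays.

Consider a static balanced network with one seed, the server $0$, and
empty peers $1,\ldots,N$. Time runs in rounds, chunks are indivisible, and
the rates are integer numbers of chunks per round. Each of the
$M=\sum r_{i\rightarrow j}$ arcs carries one chunk per round. Links are
\emph{store-and-forward}: a chunk received in round $t$ can be sent on
from round $t+1$. Assume that no arc enters the server and that
$\lambda_1\geq\cdots\geq\lambda_N\geq1$.

A \emph{chain} is a walk from the server that repeats no arc. If the arcs
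are partitioned into chains, each visit of a chain to a peer can be
regarded as a sub-peer. The $k$-th sub-peer of a chain is in level $k$. It
has one parent, in level $k-1$, and at most one child. In the terms of
\cite{XSW08}, this is an equivalent network of sub-peers that is strictly
hierarchical.

From an arc entering peer $v$, follow its chain backward to the nearest
node with index at most $v$. This piece of the chain is a feed of $v$,
and that node is its \emph{origin}. The feed is open if its origin has
index less than $v$, and closed otherwise.

\begin{lemma}\label{lem:chains}
The arcs can be partitioned into chains, in time polynomial in $M$, so
that every peer $v$ has at least $\lambda_v$ open feeds.
\end{lemma}

\emph{Proof}: For this construction, give the server a cache of
$\lambda_1$ chunks and demand $\lambda_1$, and give peer $v$ demand
$\lambda_v$. These demands are admissible. For $v=N,\ldots,1$, remove $v$
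from the terminals and apply Lemma~\ref{lem:detach} until $v$ has no
outgoing arc. This pairs each outgoing arc of each peer with its own
incoming arc. The pairs link the arcs into chains and closed walks. Feeds
are defined on the closed walks in the same way.

Consider the moment just before $v$ is removed from the terminals. Let
$X$ consist of $v$ and the sub-peers on its closed feeds. All caches in
$X$ are empty, and $\rho(X)$ is the number of open feeds of $v$. By (A1)
this number is at least $\lambda_v$. Later steps do not change the feeds
of $v$.

It remains to remove the closed walks. Let $Z$ be one of them, and let
$v$ be the smallest index on it. Some open feed of $v$ exists, and it does
not lie on $Z$. Insert $Z$ into the walk containing that feed, at the
point where the feed reaches $v$. Only pairs at $v$ change, so peers with
index at least $v$ keep their feeds. A feed of a peer with smaller index
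may become longer, but it keeps its origin, since all indices on $Z$ are
at least $v$. Repeat until only chains are left. Q.E.D.

Let $K\leq M$ be the length of the longest chain, which is the number of
levels. In networks with cycles, $K$ cannot be bounded by the length of
the longest acyclic path, as is stated in \cite[Theorem 2]{XSW08}. For
example, let $r_{0\rightarrow1}=1$ and
$r_{1\rightarrow2}=r_{2\rightarrow1}=R$. If no sub-peer uploads more than
it downloads, each level receives total rate at most $1$. So $2R+1$
levels are needed.

Peer $v$ has a \emph{slot} $(P,t)$ for each open feed $P$ and each round
$t\geq|P|$, where $|P|$ is the number of arcs of $P$. A slot may carry a
\emph{request} for a chunk that a peer of smaller index further down the
chain is to receive. The proof below specifies the requests. Each peer
fills its slots by Algorithm~\ref{alg:local}. If it lacks a requested
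chunk, then relaying that chunk also serves its own download. If it has
the chunk, it supplies its own copy and uses the slot for something else.

\begin{algorithm}[h]
\caption{Chunk Selection Algorithm at Peer $v$}\label{alg:local}
\begin{algorithmic}[1]
\STATE Initialize the set of selected chunks $G=\emptyset$;
\FOR{each slot $(P,t)$ of $v$, in order of $t$}
\IF{the slot has a request for a chunk $c\notin G$}
\STATE Assign $c$ to the slot and add it to $G$;
\ELSIF{the origin of $P$ holds a chunk $c\notin G$ at the end of round
$t-|P|$}
\STATE Assign any such $c$ to the slot and add it to $G$;
\ELSE
\STATE Leave the slot idle;
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:local}
In the setting of this subsection, Algorithm~\ref{alg:local} on the chains
of Lemma~\ref{lem:chains} yields an uncoded store-and-forward transfer in
which peer $v$ holds at least $\min(m,\lambda_v(t-vK))$ chunks after round
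$t$. Hence
\begin{equation}
t_v\leq\lceil m/\lambda_v\rceil+NK\quad\text{for every peer }v,
\end{equation}
whereas $t_v\geq m/\lambda_v$ under any code.
\end{theorem}

\emph{Proof}: A \emph{$v$-segment} is a piece of a chain between two
consecutive visits to nodes of index at most $v$. A \emph{$v$-timetable}
assigns at most one chunk to each pair $(P,t)$, where $P$ is a $v$-segment
with distinct end nodes and $t\geq|P|$. The last node of $P$ is deemed to
receive that chunk in round $t$. The timetable is \emph{valid} if, for each
assignment, the first node of $P$ holds the chunk at the end of round
$t-|P|$.

There are no $0$-segments, and the $N$-segments are the arcs. So the empty
$0$-timetable is valid, and a valid $N$-timetable is a store-and-forward
transfer. We turn a valid $(v-1)$-timetable into a valid $v$-timetable
without changing what nodes $0,\ldots,v-1$ receive.

A $(v-1)$-segment that avoids $v$ keeps its assignments. Let $P$ be a
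$(v-1)$-segment that visits $v$. Let $P'$ and $P''$ be the first and last
$v$-segments in $P$, so that $P'$ is an open feed of $v$. Whenever a chunk
$c$ is assigned to $(P,t)$, assign $c$ to $(P'',t)$ and place a request
for $c$ on the slot $(P',t')$, where
\[
t'=t-|P|+|P'| .
\]
Each open feed lies in at most one $(v-1)$-segment, so each slot gets at
most one request. Now run Algorithm~\ref{alg:local} at $v$.

An assignment in line 4 is valid, because the origin holds $c$ at the end
of round $t-|P|=t'-|P'|$. An assignment in line 6 is valid by its choice.
Whether or not line 4 is used for the request, $v$ holds $c$ at the end of
round $t'\leq t-|P''|$. So the assignment to $(P'',t)$ is valid too.

Let $n_v(t)$ be the number of chunks held by $v$ after round $t$, and put
$b_v(t)=\min(m,\lambda_v(t-vK))$. We show $n_v(t)\geq b_v(t)$ by induction
on $v$ and then on $t$. This is trivial for $t\leq vK$. For $t>vK$, every
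open feed of $v$ has a slot in round $t$. If none of these slots is idle,
then
\[
n_v(t)\geq n_v(t-1)+\lambda_v\geq b_v(t).
\]
If a slot on a feed with origin $u<v$ is idle, then $v$ holds everything
that $u$ held after round $t-K$. If $u=0$, this is the whole file.
Otherwise $n_v(t)\geq b_u(t-K)\geq b_v(t)$, because
$\lambda_u\geq\lambda_v$ and $u+1\leq v$. Q.E.D.

To run the algorithm, a peer needs only its own requests and the lists of
chunks held by the origins of its open feeds. A request for round $t$
stems from a slot in a round before $t+K$, so peers of smaller index must
plan ahead, by at most $NK$ rounds in total. These control messages are
not charged against the link rates.

\section{Results for Small Networks}
\label{sec:examples}

Theorem~\ref{thm:static} assumes that the network is balanced, that the
peers start empty, and that the rates are static. This section shows that
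none of the three assumptions can be dropped.

\subsection{An unbalanced network}

With empty peers, the butterfly network of \cite{ACLY} already needs
coding. With caches, an excess of a single arc defeats the conclusion of
Theorem~\ref{thm:main}. Let the file be $\{a,b\}$, and take arcs
$s\rightarrow z$, $z\rightarrow x$ and $z\rightarrow y$. The node $s$ is a
seed, $z$ is empty, $x$ holds $a$, and $y$ holds $b$. Sending $a\oplus b$
completes both $x$ and $y$. Under forwarding, the arc $s\rightarrow z$
would have to carry both chunks.

\subsection{A balanced network with partial caches}

Theorem~\ref{thm:main} is optimal for any one deadline, but the schedules
for different deadlines can conflict. Take a seed $s$ and peers $x,y,z$
with
\[
r_{s\rightarrow y}=r_{y\rightarrow x}=2,\qquad
r_{y\rightarrow z}=r_{z\rightarrow y}=1 .
\]
This network is balanced. The file consists of $A=\{a_1,\ldots,a_4\}$ and
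$B=\{b_1,b_2\}$. Peer $x$ holds $A$, peer $z$ holds $B$, and peer $y$ is
empty. The weights are $w_x=1$, $w_y=2$ and $w_z=0$.

With coding, $s$ sends $a_1\oplus b_1$ and $a_2\oplus b_2$ during $[0,1]$,
and $y$ relays them to $x$. During $[1,2]$, $s$ sends $a_3$ and $a_4$.
Meanwhile $z$ sends $B$ to $y$. Then $t_x=1$ and $t_y=2$, so the WADT is
$5$.

Without coding, all of $A$ must cross $s\rightarrow y$ by time $t_y$, so
$t_y\geq2$. If $t_x\geq t_y$, the WADT is at least $6$. Otherwise, note
that all of $B$ reaches $y$ by time $t_x$, and at most $t_x$ units of it
come from $z$. Hence $2t_y\geq4+(2-t_x)$, and the WADT is again at least
$6$.

Together with Theorem~\ref{thm:gain}, this places the worst-case gain in
WADT for static balanced networks with caches between $6/5$ and $\e$.

\subsection{A changing balanced network}

Let the file be $\{a,b\}$, let six peers $x,y,z,x',y',z'$ start empty, and
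impose three phases. In the first, the server has one arc to each of $x$,
$y$ and $z$. In the second, the pairs $xx'$, $yy'$ and $zz'$ are joined by
one arc in each direction. In the third, the pairs $xy'$, $yz'$ and $zx'$
are joined in this way. Each phase is balanced.

If the server sends $a$, $b$ and $a\oplus b$, all peers finish. Without
coding, the three halves of the file sent to $x$, $y$ and $z$ would have
to be pairwise complementary, which is impossible. Thus
Corollary~\ref{cor:progress} guarantees the current max-flow rates under
imposed changes, but coding may do better.

\section{Conclusions}
\label{sec:conclusions}

This paper shows that in one delay-free phase of a balanced P2P network,
forwarding attains the cut-set bounds of all peers simultaneously, from
any initial placement of chunks. As a result, static balanced networks
with initially empty peers need no coding to minimize the WADT, on any
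topology and for any weights. With one server and integer rates, a
strictly hierarchical network of sub-peers supports a local chunk
selection algorithm that is optimal up to an additive delay independent of
the file size.

Two questions remain open. The first is the exact worst-case gain from
coding when peers start with partial caches, which lies between $6/5$ and
$\e$. The second is whether a simple decentralized rule can replace the
central computation of the chains, as \cite{Massoulie07} achieves for a
common rate.

\end{document}
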